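\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\bkt}[1]{\langle #1\rangle}
\newcommand{\abar}{\overline{\alpha}}
\newcommand{\ebar}{\overline{\eta}}
\newcommand{\gbar}{\overline{\gamma}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\dbf}{\mathbf{d}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\rbf}{\mathbf{r}}
\newcommand{\sbf}{\mathbf{s}}
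\newcommand{\ubf}{\mathbf{u}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\Hbf}{\mathbf{H}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Obf}{\mathbf{O}}
\newcommand{\Vbf}{\mathbf{V}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\xibf}{\bm{\xi}}
\newcommand{\thbf}{\bm{\theta}}

\title{A Short Proof of State Evolution\\ for Inference in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a generative network serves as the prior in an inverse problem, its input and
hidden units have to be recovered from its output. Fletcher and Rangan introduced
multi-layer vector approximate message passing (ML-VAMP) for this task. Their main theorem
states that, for large orthogonally invariant weight matrices, the mean squared error of
ML-VAMP follows a scalar state evolution. Proofs of such theorems usually keep track of the
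part of each random matrix that the algorithm has not yet explored. This paper gives a short,
self-contained proof that does not. We sample the predicted trajectory first and then fit the
matrices to it by reflections, working from the last matrix-vector product back to the first.
Symmetry shows that the fitted matrices are exactly Haar distributed, and the triangle
inequality shows that they fit. The proof also identifies a moment condition that the
published statement needs, and it covers hidden ReLU layers, which violate the published
Lipschitz hypothesis.
\end{abstract}

\section{Introduction}

A deep generative model produces data by passing a random input through alternating linear
and componentwise nonlinear stages. If a measurement process is appended to the network,
reconstructing the data amounts to estimating the signals inside a known network from its
output \cite{bora}. The problem is nonconvex, and few methods for it come with an exact
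formula for their error.

Approximate message passing (AMP) \cite{dmm} provides such formulas in random
high-dimensional models. Fletcher and Rangan \cite{FR} extended its vector form \cite{vamp}
to networks of any fixed depth. Their Theorem~1 asserts that, when the singular vectors of
the weight matrices are Haar distributed, the mean squared error (MSE) of the resulting
ML-VAMP algorithm converges at every layer and iteration. The limit is given by a scalar
recursion called the state evolution (SE).

The difficulty is that each matrix is applied repeatedly to vectors that depend on it. The
standard remedy is the conditioning technique of Bolthausen \cite{bolt} and Bayati and
Montanari \cite{BM}, adapted to Haar matrices in \cite{vamp,takeuchi} and to several such
matrices in \cite{FR,pandit,cheng}. One finds the law of the matrix given all earlier
products and splits the next product into a regression term and a projected random term. The
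limits of both are then identified in an induction over the whole history. The regression
inverts a Gram matrix, so degenerate cases need an extra hypothesis or a perturbation
argument as in \cite{BMN}. Moment methods \cite{WZF,gorini} avoid conditioning, at the cost
of combinatorial expansions for polynomial nonlinearities. The most direct proofs we know for
Haar matrices \cite{cakmak,CO} use Lu's Householder Dice \cite{lu}. They rewrite the
iteration exactly in terms of Gaussian vectors projected away from the past, and then show
inductively that the rewritten iteration is close to its mean-field limit.

In this work we reverse the order of construction. We first sample a trajectory from the SE,
using independent Gaussian vectors and no matrices. We then draw independent Haar matrices
and correct them by reflections, each of which makes one product come out as sampled. The
corrections are made \emph{backward in time}. In this order, every correction turns a Haar
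matrix on the full space into another one, and it hardly disturbs the products already
corrected. This is Theorem~\ref{thm:couple}, whose proof takes half a page and contains all
the random matrix theory we need. No conditional law of a Haar matrix is computed, nothing is
projected on the span of past iterates, and no sample Gram matrix is inverted or factored.
The SE theorem (Theorem~\ref{thm:se}) then follows from the law of large numbers, the
orthogonality principle and continuity.

Several ingredients are borrowed. The change of coordinates is that of \cite{FR}. Building
Haar matrices from reflections is classical \cite{stewart}, and our invariance argument is
like that of \cite[Lemma~1]{lu}. There each reflection passes to an orthogonal group of one
dimension less, which is the source of the projections; ours keep the dimension fixed. The
plan of coupling the matrix to a comparison process and finishing by stability is due to
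Reeves \cite{reeves}. He treats Gaussian matrices, and extracts the Gaussian vectors from the
matrix forward in time by orthogonalizing the random iterates. Orthogonalizing the scalar SE
variables appears in \cite{MW}, and the orthogonality of incoming and outgoing errors is the
principle behind \cite{oamp,cheng}. Non-Lipschitz estimation functions for single-layer VAMP
are treated by other means in \cite{LAP}. The backward construction is, to our knowledge, new.

\section{ML-VAMP Algorithm}

\subsection{Algorithm Overview}

Let $L$ be even. From an input $\zbf^0_0$, the network generates $\zbf^0_\ell\in\R^{N_\ell}$,
$\ell=1,\ldots,L$, by
\[
 \zbf^0_\ell=\Wbf_\ell\zbf^0_{\ell-1}+\bbf_\ell+\xibf_\ell\quad(\ell\text{ odd}),\qquad
 \zbf^0_\ell=\phi_\ell(\zbf^0_{\ell-1},\xibf_\ell)\quad(\ell\text{ even}),
\]
where $\xibf_\ell$ is noise, and $\ybf=\zbf^0_L$ is observed. Scalar functions always act on
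vectors componentwise, and $\bkt{\cdot}$ is the average of the components.

For odd $\ell$, take a singular value decomposition
$\Wbf_\ell=\Vbf_\ell\bm{\Sigma}_\ell\Vbf_{\ell-1}$ with singular values $s_{\ell,n}$, and put
$s_{\ell,n}=0$ for all $n$ beyond the rank. A vector $\zbf$ at level $\ell<L$ has two forms,
related by $\pbf=\Vbf_\ell\qbf$, where $\qbf=\zbf$ for even $\ell$ and $\pbf=\zbf$ for odd
$\ell$. With $\qbf^0_L=\ybf$, the network becomes
\begin{equation}\label{eq:net}
 \qbf^0_0=\wbf_0,\qquad \pbf^0_{\ell-1}=\Vbf_{\ell-1}\qbf^0_{\ell-1},\qquad
 \qbf^0_\ell=f_\ell(\pbf^0_{\ell-1},\wbf_\ell),\qquad \ell=1,\ldots,L.
\end{equation}
Here $\wbf_0=\zbf^0_0$. For even $\ell\ge2$, $\wbf_\ell=\xibf_\ell$ and $f_\ell=\phi_\ell$.
For odd $\ell$, $\wbf_\ell=(\sbf_\ell,\Vbf_\ell\tran\bbf_\ell,\Vbf_\ell\tran\xibf_\ell)$ and
$f_\ell(p,(s,b,\xi))=sp+b+\xi$. We call the $\wbf_\ell$ the \emph{data}. When a linear stage
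changes the dimension, arguments are cut or extended to the length of the result. Added
entries meet $s=0$ and have no effect, in \eqref{eq:net} or in \eqref{eq:lin} below.

In iteration $k$, ML-VAMP computes estimates $\hat\zbf^\pm_{k\ell}$ of $\zbf^0_\ell$ and
messages $\rbf^\pm_{k\ell}$ with precisions $\gamma^\pm_{k\ell}$. An estimate $\hat\zbf$ of
precision $\eta$ turns an incoming message $(\rbf,\gamma)$ into the outgoing message
$(\eta\hat\zbf-\gamma\rbf)/(\eta-\gamma)$, of precision $\eta-\gamma$. Write
$\hat\qbf^\pm_{k\ell},\hat\pbf^\pm_{k\ell}$ for the two forms of $\hat\zbf^\pm_{k\ell}$, and
$\qbf^\pm_{k\ell},\pbf^\pm_{k\ell}$ for the two forms of the \emph{error}
$\rbf^\pm_{k\ell}-\zbf^0_\ell$. Algorithm~\ref{alg} is \cite[Algorithm~1]{FR} in these
variables. The initial messages have precision zero and play no role, so their errors may be
set to zero.

\begin{algorithm}[t]
\caption{ML-VAMP in terms of message errors}\label{alg}
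\begin{algorithmic}[1]
\STATE Set $\gamma^-_{0\ell}=0$ and $\qbf^-_{0\ell}=\pbf^-_{0\ell}=\mathbf{0}$ for all $\ell$
\FOR{$k=0,1,\ldots$}
 \STATE // Forward pass
 \FOR{$\ell=0,\ldots,L-1$}
  \STATE $\thbf=(\pbf^0_{\ell-1}+\pbf^+_{k,\ell-1},\ \qbf^0_\ell+\qbf^-_{k\ell},\
          \gamma^+_{k,\ell-1},\ \gamma^-_{k\ell})$
  \STATE $\hat\qbf^+_{k\ell}=g^+_\ell(\thbf)$,\quad
         $\eta^+_{k\ell}=1/\bkt{v^+_\ell(\thbf)}$,\quad
         $\gamma^+_{k\ell}=\eta^+_{k\ell}-\gamma^-_{k\ell}$,\quad
         $\alpha^+_{k\ell}=\gamma^-_{k\ell}/\eta^+_{k\ell}$
  \STATE $\qbf^+_{k\ell}=[\eta^+_{k\ell}(\hat\qbf^+_{k\ell}-\qbf^0_\ell)
          -\gamma^-_{k\ell}\qbf^-_{k\ell}]/\gamma^+_{k\ell}$,\qquad
         $\pbf^+_{k\ell}=\Vbf_\ell\qbf^+_{k\ell}$
 \ENDFOR
 \STATE // Reverse pass
 \FOR{$\ell=L-1,\ldots,0$}
  \STATE $\thbf=(\pbf^0_\ell+\pbf^+_{k\ell},\ \qbf^0_{\ell+1}+\qbf^-_{k+1,\ell+1},\
          \gamma^+_{k\ell},\ \gamma^-_{k+1,\ell+1})$
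  \STATE $\hat\pbf^-_{k\ell}=g^-_{\ell+1}(\thbf)$,\quad
         $\eta^-_{k\ell}=1/\bkt{v^-_{\ell+1}(\thbf)}$,\quad
         $\gamma^-_{k+1,\ell}=\eta^-_{k\ell}-\gamma^+_{k\ell}$,\quad
         $\alpha^-_{k\ell}=\gamma^+_{k\ell}/\eta^-_{k\ell}$
  \STATE $\pbf^-_{k+1,\ell}=[\eta^-_{k\ell}(\hat\pbf^-_{k\ell}-\pbf^0_\ell)
          -\gamma^+_{k\ell}\pbf^+_{k\ell}]/\gamma^-_{k+1,\ell}$,\qquad
         $\qbf^-_{k+1,\ell}=\Vbf_\ell\tran\pbf^-_{k+1,\ell}$
 \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Estimation Functions for the Neural Network}

Let $\pi_\ell(dq\,|\,p)$ be the transition law of one component of stage $\ell$. Given
$\theta=(r^+,r^-,\gamma^+,\gamma^-)$, the \emph{belief} is the probability law of $(p,q)$
proportional to
\begin{equation}\label{eq:belief}
 \exp\Bigl[-\frac{\gamma^+}{2}(p-r^+)^2-\frac{\gamma^-}{2}(q-r^-)^2\Bigr]\,
 \pi_\ell(dq\,|\,p)\,dp .
\end{equation}
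Under this law, $q$ has mean $g^+_\ell(\theta)$ and variance $v^+_\ell(\theta)$, and $p$ has
mean $g^-_\ell(\theta)$ and variance $v^-_\ell(\theta)$. At stage $0$, $\pi_0$ is the prior
and $p,r^+,\gamma^+$ are absent. At stage $L$ we condition on $q=y$, so the second argument
is $y$ and $\gamma^-$ is absent. Since
$\partial g^\pm_\ell/\partial r^\mp=\gamma^\mp v^\pm_\ell$, the $\alpha^\pm_{k\ell}$ are the
average derivatives used in \cite{FR}. We use the variance form, also given there, because it
remains meaningful when $\gamma^-=0$.

At a linear stage, $\pi_\ell(\cdot\,|\,p)=\Norm(sp+b,1/\nu_\ell)$ with $(s,b)$ known. Put
$\kappa=s^2/\gamma^++1/\nu_\ell$, $d=1+\gamma^-\kappa$ and $e=r^--sr^+-b$. Gaussian
regression gives
\begin{equation}\label{eq:lin}
 g^+_\ell=r^--\frac ed,\qquad v^+_\ell=\frac\kappa d,\qquad
 g^-_\ell=r^++\frac{\gamma^-se}{\gamma^+d},\qquad
 v^-_\ell=\frac{1+\gamma^-/\nu_\ell}{\gamma^+d}.
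\end{equation}
In Algorithm~\ref{alg}, $se=sq^-+s\xi-s^2p^+$, and we always evaluate the reverse update in
this form. It therefore sees the data only through the array $\wbf'_\ell$ with the
$N_{\ell-1}$ rows $(s,s\xi)$. For even $\ell$, set $\wbf'_\ell=\wbf_\ell$.

\section{State Evolution Analysis of ML-VAMP}

\subsection{Large System Limit Model}\label{sec:lsl}

We use the model of \cite{FR}. The depth is fixed, and each $N_\ell/N$ has a finite positive
limit as $N\to\infty$. For each $N$, the matrices $\Vbf_0,\ldots,\Vbf_{L-1}$ are independent
and Haar distributed on their orthogonal groups. Their dependence across $N$ is arbitrary.
The singular values are uniformly bounded. The data are deterministic, and $\wbf_\ell$
converges empirically to a random variable $W_\ell$ (see Appendix~\ref{app:emp}). Random data
independent of the matrices are covered by fixing their values.

For odd $\ell$, $W_\ell=(S_\ell,B_\ell,\Xi_\ell)$ has independent entries and
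$\Xi_\ell\sim\Norm(0,1/\nu_\ell)$. The estimation functions are matched to the model: $\pi_0$
is the law of $W_0$, and for even $\ell\geq2$, $\pi_\ell(\cdot\,|\,p)$ is the law of
$\phi_\ell(p,W_\ell)$.

For odd $\ell$, passing from $N_\ell$ to $N_{\ell-1}$ rows $(s,s\xi)$ only adds or removes
zero rows. Hence $\wbf'_\ell$ converges empirically to $W'_\ell=(S'_\ell,S'_\ell\Xi_\ell)$,
where $S'_\ell$ is independent of $\Xi_\ell$ and has the law determined by
\begin{equation}\label{eq:Sprime}
 \E\psi(S'_\ell)-\psi(0)=\Bigl(\lim\frac{N_\ell}{N_{\ell-1}}\Bigr)
 \bigl[\E\psi(S_\ell)-\psi(0)\bigr],\qquad \psi\text{ continuous}.
\end{equation}
For even $\ell$, $W'_\ell=W_\ell$.

\subsection{State Evolution Equations}\label{sec:se}

Let $\tau_0=\E W_0^2$ and $\tau_\ell=\E f_\ell(P,W_\ell)^2$, where
$P\sim\Norm(0,\tau_{\ell-1})$ is independent of $W_\ell$. To stage $\ell$ attach the scalar
channel
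\begin{equation}\label{eq:chan}
\begin{aligned}
 R^+&\sim\Norm(0,\tau_{\ell-1}-1/\gamma^+),&\qquad P&=R^++\Norm(0,1/\gamma^+),\\
 Q&=f_\ell(P,W_\ell),& R^-&=Q+\Norm(0,1/\gamma^-),
\end{aligned}
\end{equation}
in which $W_\ell$ and the three Gaussian terms are independent. The observations
$\mathcal O$ are $R^+$ and $R^-$, together with $(S_\ell,B_\ell)$ at a linear stage. We omit
$R^-$ if $\gamma^-=0$. At stage $0$, $Q=W_0$ and there is no $R^+$; at stage $L$, $R^-=Q$.
The error functions are
\[
 \Ecal^+_\ell(\gamma^+,\gamma^-)=\E\,\var(Q\,|\,\mathcal O),\qquad
 \Ecal^-_\ell(\gamma^+,\gamma^-)=\E\,\var(P\,|\,\mathcal O).
\]
At a linear stage, $\Ecal^-_\ell$ is an average over the input coordinates and is computed
with $S'_\ell$ in place of $S_\ell$. Starting from $\gbar^-_{0\ell}=0$, and in the order of
Algorithm~\ref{alg}, the SE equations are
\begin{equation}\label{eq:se}
\begin{aligned}
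 \ebar^+_{k\ell}&=1/\Ecal^+_\ell(\gbar^+_{k,\ell-1},\gbar^-_{k\ell}),&
 \gbar^+_{k\ell}&=\ebar^+_{k\ell}-\gbar^-_{k\ell},&
 \abar^+_{k\ell}&=\gbar^-_{k\ell}/\ebar^+_{k\ell},\\
 \ebar^-_{k\ell}&=1/\Ecal^-_{\ell+1}(\gbar^+_{k\ell},\gbar^-_{k+1,\ell+1}),&
 \gbar^-_{k+1,\ell}&=\ebar^-_{k\ell}-\gbar^+_{k\ell},&
 \abar^-_{k\ell}&=\gbar^+_{k\ell}/\ebar^-_{k\ell}.
\end{aligned}
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem~1]{FR}}]\label{thm:se}
In the model of Section~\ref{sec:lsl}, suppose that:
\begin{enumerate}[(i)]
\item The SE constants are finite, and $\abar^\pm_{k\ell}\in(0,1)$ apart from the initial
values $\abar^+_{0\ell}=0$.
\item Each $\phi_\ell$ is pseudo-Lipschitz of order two.
\item For $\ell=2,4,\ldots,L$, the functions $g^\pm_\ell$ are uniformly Lipschitz in their
first two arguments at the precisions prescribed by the SE.
\item For $\ell=2,4,\ldots,L$, $\|\zbf^0_\ell\|^2/N_\ell\to\tau_\ell<\infty$ almost surely.
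\end{enumerate}
Fix $k\geq0$ and $0\le\ell<L$. Then, almost surely,
\[
 (\gamma^\pm_{k\ell},\alpha^\pm_{k\ell},\eta^\pm_{k\ell})\longrightarrow
 (\gbar^\pm_{k\ell},\abar^\pm_{k\ell},\ebar^\pm_{k\ell}),
\]
and the arrays $(\pbf^0_\ell,\hat\pbf^\pm_{k\ell})$ and $(\qbf^0_\ell,\hat\qbf^\pm_{k\ell})$
converge empirically. They converge jointly if the data $(\wbf_\ell,\wbf'_{\ell+1})$ do. Their
limits satisfy
\begin{equation}\label{eq:mom}
 \E(P^0_\ell)^2=\E(Q^0_\ell)^2=\tau_\ell,\qquad
 \E(\hat P^\pm_{k\ell}-P^0_\ell)^2=\E(\hat Q^\pm_{k\ell}-Q^0_\ell)^2=1/\ebar^\pm_{k\ell}.
\end{equation}
Moreover, (iv) holds automatically if, at each nonlinear stage, either $\phi_\ell$ is
Lipschitz or $\bkt{\xibf_\ell^4}\to\E W_\ell^4<\infty$. Hypothesis (iii) may be omitted at
every stage $\ell<L$ where $\phi_\ell$ is Lipschitz.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Hypothesis (iv) is not printed in \cite[Theorem~1]{FR}. For $\ell<L$ it is one of the
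conclusions of that theorem, so it excludes no case in which the theorem is true. For
$\ell=L$ it is the same statement about $\ybf$, and Section~\ref{sec:ex} shows that the
theorem is false without it. The proof in \cite{FR} requires Lipschitz activations, through
its Assumption~2(b), and for these (iv) is automatic.

The other differences are matters of reading. Joint convergence of the data, the bound on the
singular values, and regularity of $g^-_L$ in $y$ are used in \cite{FR} in Assumption~1(a),
Lemma~4 and Assumption~2(b), respectively. The exception in (i) is forced by
$\gamma^-_{0\ell}=0$. We have distinguished $S'_\ell$ from $S_\ell$, as rectangular weight
matrices require, and corrected evident misprints in the recursions and the missing squares
in \eqref{eq:mom}.

\section{Examples}\label{sec:ex}

\paragraph*{A single noise outlier}
Take $L=2$, all $N_\ell=N$, $W_0\sim\Norm(0,1)$, and $s=1$, $b=0$, $\nu_1=1$. Let
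$\phi_2(p,\xi)=p+\xi\max(1,|\xi|)$, which satisfies (ii), and let $W_2$ be uniform on
$[-1,1]$. The belief at the output is a Gaussian truncated to $[y-1,y+1]$. Thus
$g^-_2=y+h(r^+-y,\gamma^+)$, where $|h|\le1$, $|\partial_\rho h(\rho,\gamma)|\le\gamma$ and
$|\partial_\gamma h(\rho,\gamma)|\le 1+|\rho|$, so (iii) holds. So does (i), because
\[
 \gbar^+_{k0}=1,\qquad \gbar^+_{k1}=\tfrac12,\qquad 3\le\ebar^-_{k1}<\infty,\qquad
 \gbar^-_{k+1,0}=\gbar^-_{k+1,1}/(1+\gbar^-_{k+1,1}).
\]
Take the data to be a typical i.i.d.\ sample, and overwrite one entry of $\xibf_2$ by
$N^{1/3}$. This changes no empirical limit of the data. But the corresponding entry of
$\hat\zbf^-_{k1}-\zbf^0_1$ is at least $N^{2/3}-1$, and the MSE diverges. So (i)--(iii) alone
do not suffice.

\paragraph*{ReLU networks}
Let $\phi_\ell(p,\xi)=\max(p,0)$ at a hidden stage. Fix $\gamma^\pm>0$, put
$\lambda=(1+\gamma^-/\gamma^+)^{1/2}$, and take $r^+=(1-\lambda)t$, $r^-=t$. Completing the
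square in \eqref{eq:belief}, the density of $p$ is, up to one common factor,
\[
 e^{-\gamma^+(p-(1-\lambda)t)^2/2}\quad(p<0),\qquad
 e^{-(\gamma^++\gamma^-)(p-(1-1/\lambda)t)^2/2}\quad(p>0).
\]
As $t\to\infty$, the two modes separate and keep comparable masses. Hence
$\partial g^-_\ell/\partial r^+=\gamma^+v^-_\ell$ is unbounded, and (iii) fails. The last
sentence of Theorem~\ref{thm:se} covers this case. In particular, for hidden ReLU stages and
additive Gaussian noise at the output, only (i) has to be checked.

\section{Conclusions}

The state evolution of ML-VAMP can be proved without following the conditional law of the
weight matrices. It is enough to check that the predicted trajectory has the same inner
products on the two sides of each matrix, since reflections then supply Haar matrices that
realize it. For matched estimation functions, this check is the orthogonality principle.
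Theorem~\ref{thm:couple} does not refer to ML-VAMP, and may be useful for other iterations
driven by Haar matrices.

\appendices

\section{Empirical Convergence of Vectors}\label{app:emp}

Throughout, $C$ is a constant that may change from line to line. A function $\psi$ is
\emph{pseudo-Lipschitz of order two} if
$|\psi(a)-\psi(a')|\le C\|a-a'\|(1+\|a\|+\|a'\|)$. A function $g(r,\gamma)$ is
\emph{uniformly Lipschitz} in $r$ at $\gbar$ if
$|g(r,\gamma)-g(r',\gamma')|\le C\|r-r'\|+C(1+\|r\|)\|\gamma-\gamma'\|$ for
$\gamma,\gamma'$ near $\gbar$.

Consider an array $\abf$ with a fixed number of columns and a number of rows of order $N$. It
\emph{converges empirically} to a square-integrable random vector $A$ if
$\bkt{\psi(\abf)}\to\E\psi(A)$ for all $\psi$ that are pseudo-Lipschitz of order two. We use
the standard equivalence of the following statements \cite[Def.~6.8 and Thm.~6.9]{villani}:
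the empirical law of the rows converges weakly and its second moment converges; the averages
of all continuous functions of at most quadratic growth converge. Empirical convergence
implies the first and follows from the second, so it is equivalent to both.

Write $\abf\simeq\abf'$ if $\|\abf-\abf'\|^2/N\to0$. Call a function \emph{regular} if it is
continuous and of at most linear growth on a closed set containing the rows in question. We
need three facts.
\begin{enumerate}
\item[(E1)] A convergent array stays convergent if we append a regular function of its rows,
or a column that is $\simeq$ to such a function. This is immediate from the equivalence.
\item[(E2)] Let $\abf$ converge to $A$ and $\abf'\simeq\abf$. Then $h(\abf')\simeq h(\abf)$
for regular $h$, and $\bkt{\psi(\abf')}\to\E\psi(A)$ for continuous $\psi$ of at most
quadratic growth. Indeed, $(\abf,\abf')$ converges to $(A,A)$, and $|h(a)-h(a')|^2$ is an
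admissible test function.
\item[(E3)] Let a deterministic array $\wbf$ converge to $W$, and for each $N$ let the array
$\xbf$ have i.i.d.\ $\Norm(0,1)$ entries. Then, almost surely, $(\wbf,\xbf)$ converges to
$(W,X)$ with $X$ standard Gaussian and independent of $W$, and the fourth moments of $\xbf$
converge.
\end{enumerate}
To see (E3), recall that an average of order $N$ independent centered variables with bounded
fourth moments has fourth moment $O(N^{-2})$. By the Borel--Cantelli lemma it tends to zero,
whatever the dependence across $N$. Apply this to the second and fourth powers of the entries
of $\xbf$, and to $\psi(w_n,x_n)$ for $\psi$ in a countable convergence-determining family of
bounded Lipschitz functions. The means converge because $w\mapsto\E\psi(w,X)$ is bounded and
Lipschitz.

\section{Regularity of the Estimation Functions}

The following lemma turns hypotheses (ii) and (iii) into the form in which we use them.

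\begin{lemma}\label{lem:reg}
In any update, let the positive precisions range over small closed intervals around their SE
values, while $\gamma^-_{0\ell}$ stays $0$. Then, jointly in all their arguments,
$g^\pm_\ell$ is regular and $v^\pm_\ell$ is continuous with at most quadratic growth.
\end{lemma}
\begin{proof}
\emph{Linear stages.} Since $s$ is bounded, this can be read off \eqref{eq:lin}, also when
the reverse update is written in terms of $(s,s\xi)$.

\emph{Hidden nonlinear stages and the input.} Put $P=r^++X/\sqrt{\gamma^+}$ and
$Q=\phi(P,W)$, with $X\sim\Norm(0,1)$ independent of $W$. We claim that
\begin{equation}\label{eq:dom}
 |Q|\le(1+|r^+|)D\quad\text{for some $D\in L^2$ not depending on $\theta$.}
\end{equation}
This is clear if $\phi$ is Lipschitz. In general, apply (ii) to
$\phi(p,\xi)-\phi(p,0)-\phi(0,\xi)+\phi(0,0)$, pairing the terms in both ways. This bounds it
by $C\min(|p|,|\xi|)(1+|p|+|\xi|)$, and hence by $C(1+|p|)(1+|\xi|)$. Since
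$\tau_\ell<\infty$, it follows that $\phi(0,W)\in L^2$. It also follows that
$Q-\phi(r^+,0)$ satisfies \eqref{eq:dom}, with $D=C(1+X^2)(1+|W|)+|\phi(0,W)|$. At $k=0$ we
have $g^+_\ell=\E Q$, which grows at most linearly by (iii). So $\phi(\cdot,0)$ does too,
which proves \eqref{eq:dom}.

The belief is the law of $(P,Q)$ reweighted by $\omega=e^{-\gamma^-(Q-r^-)^2/2}\le1$. By
\eqref{eq:dom} and dominated convergence, its first two moments are continuous in $\theta$.
Writing $\E_b$ for its expectation and using Jensen's inequality twice,
\[
 \E_b\Bigl[\frac{X^2}4+\frac{\gamma^-}2(Q-r^-)^2\Bigr]
 \le\log\frac{\E e^{X^2/4}}{\E\omega}
 \le\log\sqrt2+\frac{\gamma^-}2\E(Q-r^-)^2 .
\]
Hence $\E_b(P^2+Q^2)\le C(1+|r^+|^2+|r^-|^2)$, as required. When $\gamma^-=0$, this bound
comes directly from \eqref{eq:dom}. Stage $0$ is the same, with $Q=W_0$ and no $P$.

\emph{The output.} By (iii), $g=g^-_L$ is regular. Display only its argument $r=r^+$, and
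put $\gamma=\gamma^+$. Reweighting the belief by $e^{\lambda p}$ moves $r$ to
$r+\lambda/\gamma$. So $K(\lambda)=\log\E_be^{\lambda(p-g(r))}$ satisfies
$|K'(\lambda)|=|g(r+\lambda/\gamma)-g(r)|\le C|\lambda|$, and $K(\pm1)\le C$. The second and
third central moments of the belief, $v=g'/\gamma$ and $g''/\gamma^2$, are therefore bounded
uniformly in $(r,y,\gamma)$. Thus $v$ is bounded, and it is the uniform limit as $h\to0$ of
the jointly continuous functions $[g(r+h)-g(r)]/(\gamma h)$.
\end{proof}

\section{A General Multi-Layer Coupling}

Consider a procedure that makes $T$ queries. Query $t$ has a fixed level $\ell(t)$ and a
fixed direction. A \emph{forward} query asks for $\Vbf_{\ell(t)}\ubf_t$, and a \emph{reverse}
query asks for $\Vbf_{\ell(t)}\tran\ubf_t$. Suppose that we answer every query with fresh
noise. That is, let $\xbf_t\sim\Norm(\mathbf0,\Ibf_{N_{\ell(t)}})$ be independent, and let
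$\ubf_t\in\R^{N_{\ell(t)}}$ be any measurable function of $\xbf_1,\ldots,\xbf_{t-1}$.

Write $[\ubf]=\ubf/\|\ubf\|$, with $[\mathbf0]$ a fixed unit vector, and set
\[
 (\abf_t,\cbf_t)=\begin{cases}([\ubf_t],[\xbf_t])&t\text{ forward},\\
 ([\xbf_t],[\ubf_t])&t\text{ reverse},\end{cases}
 \qquad
 \delta=\max_{\ell(s)=\ell(t)}\bigl|\abf_s\tran\abf_t-\cbf_s\tran\cbf_t\bigr| .
\]
Orthogonal matrices with $\Vbf_{\ell(t)}\abf_t\approx\cbf_t$ can exist only if $\delta$ is
small. The next theorem says that this is the only obstruction, even if the matrices are
required to be Haar.

\begin{theorem}\label{thm:couple}
The vectors $\xbf_1,\ldots,\xbf_T$ can be coupled with mutually independent Haar matrices
$\Vbf_0,\ldots,\Vbf_{L-1}$ so that:
\begin{enumerate}[(a)]
\item $\Vbf_{\ell(t)}\abf_t=\cbf_t$ whenever $t$ is the first query at its level.
\item With probability at least $1-48T/\min_\ell N_\ell^2$, we have
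$\|\Vbf_{\ell(t)}\abf_t-\cbf_t\|\le3^T\delta$ for all $t$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:couple}}

Let $\Hbf(\dbf)=\Ibf-2\dbf\dbf\tran/\|\dbf\|^2$, with $\Hbf(\mathbf0)=\Ibf$. For unit vectors
$\abf$ and $\cbf$, the reflection $\Hbf(\abf-\cbf)$ exchanges them. Start with independent
Haar matrices $\Vbf^{(T)}_\ell$, independent of all the $\xbf_t$. For $t=T,\ldots,1$, put
$\ell=\ell(t)$ and $\Vbf=\Vbf^{(t)}_\ell$, and define
\[
 \Vbf^{(t-1)}_\ell=\begin{cases}\Hbf(\Vbf\abf_t-\cbf_t)\,\Vbf&t\text{ forward},\\
 \Vbf\,\Hbf(\Vbf\tran\cbf_t-\abf_t)&t\text{ reverse},\end{cases}
\]
leaving the other levels unchanged. Finally, set $\Vbf_\ell=\Vbf^{(0)}_\ell$. Step $t$ gives
$\Vbf^{(t-1)}_\ell\abf_t=\cbf_t$. The first query at a level is treated last, which proves
(a). A reverse step is a forward step for $\Vbf\tran$ with $\abf$ and $\cbf$ exchanged, and
$\|\Vbf\abf-\cbf\|=\|\Vbf\tran\cbf-\abf\|$. So it suffices to examine forward steps.

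\paragraph*{The matrices stay Haar}
We show by downward induction that $(\Vbf^{(t)}_\ell)_\ell$ is a family of independent Haar
matrices, independent of $\xbf_1,\ldots,\xbf_t$. Assume this for $t$, and fix
$\xbf_1,\ldots,\xbf_{t-1}$ and the matrices at the other levels. Then $\abf_t$ is fixed,
$\Vbf$ is Haar, and $\cbf_t$ is an independent uniform unit vector. For any fixed orthogonal
$\Obf$, the pair $(\Obf\Vbf,\Obf\cbf_t)$ has the same law as $(\Vbf,\cbf_t)$, and
\[
 \Hbf(\Obf\Vbf\abf_t-\Obf\cbf_t)\,\Obf\Vbf=\Obf\,\Hbf(\Vbf\abf_t-\cbf_t)\,\Vbf .
\]
So the law of $\Vbf^{(t-1)}_\ell$ is left invariant. It is therefore Haar, whatever values
were fixed. This is the claim for $t-1$.

\paragraph*{Earlier corrections survive}
Let $\dbf=\Vbf\abf_t-\cbf_t$. By the independence just noted,
$\E(\cbf_t\tran\Vbf\abf_t)^4=3/(N_\ell(N_\ell+2))$. Markov's inequality gives
\[
 \Pr(\|\dbf\|<1)=\Pr(\cbf_t\tran\Vbf\abf_t>1/2)\le48/N_\ell^2 .
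\]
So, with the probability stated in (b), $\|\dbf\|\ge1$ at every step. Assume this, and let
$\epsilon_t=\max_{s>t}\|\Vbf^{(t)}_{\ell(s)}\abf_s-\cbf_s\|$, with $\epsilon_T=0$. For $s>t$
at level $\ell$,
\[
 |\dbf\tran\cbf_s|
 =\bigl|(\Vbf\abf_t)\tran(\cbf_s-\Vbf\abf_s)+\abf_t\tran\abf_s-\cbf_t\tran\cbf_s\bigr|
 \le\epsilon_t+\delta,
\]
and therefore
\[
 \|\Hbf(\dbf)\Vbf\abf_s-\cbf_s\|\le\|\Vbf\abf_s-\cbf_s\|+\|\Hbf(\dbf)\cbf_s-\cbf_s\|
 \le\epsilon_t+2(\epsilon_t+\delta).
\]
Thus $\epsilon_{t-1}+\delta\le3(\epsilon_t+\delta)$, and $\epsilon_0\le3^T\delta$. \qed

\section{Proof of Theorem~\ref{thm:se}}\label{app:main}

Fix the number of iterations. We run the algorithm on scalar random variables, sample this
run, and use Theorem~\ref{thm:couple} to compare the sample with the actual iterates.

\subsection{The Scalar Recursion}

Run \eqref{eq:net} and then Algorithm~\ref{alg} on scalar random variables, denoted by
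capital letters. Replace $\wbf_\ell$, $\wbf'_\ell$ and $\bkt{\cdot}$ by $W_\ell$, $W'_\ell$
and $\E$, and replace the matrix products by the following rule.

For each level and direction, keep a list of pairs $(U_t,X_t)$, initially empty. The index
$t=1,\ldots,T$ counts the pairs of all lists in order of creation. Suppose that a variable
$M$ is to be multiplied. If $M$ is not in the $L^2$ span of the $U_t$ in its list, append a
new pair. Its first entry is the normalized component of $M$ orthogonal to that span. Its
second entry is a standard Gaussian, independent of the data and of all earlier ones. In
either case we now have, summing over the list,
\begin{equation}\label{eq:rule}
 M=\sum\beta_tU_t\ \text{ almost surely,}\qquad
 \text{and we return the \emph{reply} }\ \sum\beta_tX_t .
\end{equation}

The replies from one list are centered and jointly Gaussian, with the same inner products as
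the variables submitted. They are independent of the data and of the replies from other
lists. Since $\tau_\ell\ge1/\ebar^+_{0\ell}>0$, the first $L$ pairs come from the signals,
with $U_{\ell+1}=Q^0_\ell/\sqrt{\tau_\ell}$ and $P^0_\ell=\sqrt{\tau_\ell}X_{\ell+1}$.

\begin{lemma}\label{lem:scalar}
The constants of the scalar recursion are those of \eqref{eq:se}, and each estimate it
computes has MSE $1/\ebar^\pm_{k\ell}$. At each level, the $U_t$ of either list together with
the $X_t$ of the opposite list are orthonormal.
\end{lemma}
\begin{proof}
We prove the first sentence by induction over the updates, together with
\begin{equation}\label{eq:inv}
 \E(Q^+_{k\ell})^2=-\E[Q^+_{k\ell}Q^0_\ell]=1/\gbar^+_{k\ell},\qquad
 \E(P^-_{k+1,\ell})^2=1/\gbar^-_{k+1,\ell}.
\end{equation}
An update at stage $\ell$ receives replies $(P^0,P^+)$ from level $\ell-1$ and an independent
reply $Q^-$ from level $\ell$, with the obvious omissions at the two ends and at $k=0$. By
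\eqref{eq:inv} for earlier updates, $P^+$ and $Q^-$ have variances $1/\gbar^+$ and
$1/\gbar^-$, and $R^+=P^0+P^+$ is uncorrelated with $P^+$, hence independent of it. This is
exactly the channel \eqref{eq:chan}. By Bayes' rule, the belief is the posterior in that
channel. So the estimate is a conditional mean, and its MSE is
$\E v^\pm_\ell=\Ecal^\pm_\ell$.

To treat both directions at once, let $Z$ be the signal being estimated and $Z+D$ its
estimate, with $\E D^2=1/\eta$. Let $A$ be the error of the incoming message about $Z$, and
$\gamma$ its precision. The outgoing error is $A'=(\eta D-\gamma A)/\gamma'$, where
$\gamma'=\eta-\gamma>0$ by (i). If $\gamma>0$, then $D$ is orthogonal to both $Z+D$ and
$Z+A$, which are functions of the observations. Hence $\E[DA]=-\E[DZ]=1/\eta$. Since
$\E A^2=1/\gamma$, we get
\begin{equation}\label{eq:orth}
 \E[A'A]=0,\qquad \E(A')^2=\frac1{\gamma'},\qquad
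 \E[A'Z]=-\frac{1+\gamma\,\E[AZ]}{\gamma'} .
\end{equation}
The same holds if $\gamma=0$, since then $A=0$. In a forward update $\E[AZ]=0$, so
$\E[A'Z]=-1/\gamma'$. In a reverse update $\E[AZ]=-1/\gamma$, so $\E[A'Z]=0$. This proves
\eqref{eq:inv}.

For the last assertion, let $X_t$ belong to the list opposite to the one to which $A'$ is
submitted. The only replies from that list on which $A'$ depends are $A$ in a forward update,
and $A$ and $Z$ in a reverse update. We have just seen that $A'$ is orthogonal to them. Now
$X_t$ is a linear combination of these replies plus a centered Gaussian independent of them,
of the data and of the other lists' replies. Hence $\E[A'X_t]=0$. Also, $Q^0_\ell$ is
independent of every reverse $X_t$. Each $U_s$ is a linear combination of variables submitted
to its list, so it is orthogonal to every $X_t$ of the opposite list. The remaining
orthogonality relations hold by construction.
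\end{proof}

\subsection{Sampling the Recursion}

For each $N$, take i.i.d.\ standard Gaussians $x_{t,n}$, $t\le T$, $n\ge1$, and let $\xbf_t$
consist of the first $N_{\ell(t)}$ of them. Define sampled signals by
\begin{equation}\label{eq:sig}
 \tilde\qbf^0_0=\wbf_0,\qquad
 \tilde\pbf^0_{\ell-1}=\frac{\|\tilde\qbf^0_{\ell-1}\|}{\|\xbf_\ell\|}\,\xbf_\ell,\qquad
 \tilde\qbf^0_\ell=f_\ell(\tilde\pbf^0_{\ell-1},\wbf_\ell).
\end{equation}
Every other variable of the scalar recursion is given by a formula in the data, the signals
and the $X_t$, with deterministic coefficients. By Lemma~\ref{lem:reg}, these formulas are
regular functions. Evaluating them componentwise defines vectors $\ubf_t$,
$\tilde\qbf^\pm_{k\ell}$, $\tilde\pbf^\pm_{k\ell}$ and the arguments $\tilde\thbf$ of the
updates. Where a linear stage extends an argument, we use the further $x_{t,n}$, which do not
affect the result.

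Each $\ubf_t$ is a function of $\xbf_1,\ldots,\xbf_{t-1}$, so Theorem~\ref{thm:couple}
applies. Its matrices have the same law as those of the network. We may therefore take them
to \emph{be} those of the network: enlarge the probability space, and for each $N$ draw the
$\xbf_t$ from their conditional law given the matrices.

\begin{lemma}\label{lem:sample}
The following hold almost surely.
\begin{enumerate}[(a)]
\item The sampled signals equal the true signals.
\item In each update, the data, the $\xbf_t$, the signals and the sampled vectors converge
jointly to their scalar counterparts. At level $\ell$, all sampled vectors in $\qbf$-form
converge jointly, and so do all those in $\pbf$-form. The two families converge jointly if
$(\wbf_\ell,\wbf'_{\ell+1})$ does.
\item $\Vbf_\ell\tilde\qbf^\pm_{k\ell}\simeq\tilde\pbf^\pm_{k\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first query at level $\ell$ is proportional to $\tilde\qbf^0_\ell$. By
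Theorem~\ref{thm:couple}(a), $\Vbf_\ell\tilde\qbf^0_\ell=\tilde\pbf^0_\ell$. So
\eqref{eq:sig} coincides with \eqref{eq:net}.

(b) Start from $\wbf_\ell$, from $\wbf'_{\ell+1}$, or from both with their joint limit, and
append the $\xbf_t$ by (E3). The signals can be appended by induction on $\ell$, as follows.
If $\|\qbf^0_{\ell-1}\|^2/N_{\ell-1}\to\tau_{\ell-1}$, then
$\pbf^0_{\ell-1}\simeq\sqrt{\tau_{\ell-1}}\,\xbf_\ell$ by \eqref{eq:sig}, and (E1) applies to
it. For odd $\ell$, $f_\ell$ is regular, so (E1) applies to $\qbf^0_\ell$ as well. For even
$\ell$, continuity of $\phi_\ell$ preserves joint weak convergence when $\qbf^0_\ell$ is
appended, and (iv) supplies its second moment. All remaining vectors are regular functions of
these columns.

(c) By (b) and Lemma~\ref{lem:scalar}, $\|\ubf_t\|^2/N_{\ell(t)}$ and
$\|\xbf_t\|^2/N_{\ell(t)}$ tend to $1$. For the same reason, $\abf_s\tran\abf_t$ and
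$\cbf_s\tran\cbf_t$ tend to $0$ for distinct $s,t$ at one level. Hence $\delta\to0$. The
failure probabilities in Theorem~\ref{thm:couple}(b) are summable in $N$. So, almost surely,
$\Vbf_{\ell(t)}\ubf_t\simeq\xbf_t$ for forward $t$ and
$\Vbf_{\ell(t)}\tran\ubf_t\simeq\xbf_t$ for reverse $t$. By (b) and \eqref{eq:rule}, each
submitted error is $\simeq\sum\beta_t\ubf_t$, and its sampled reply is $\sum\beta_t\xbf_t$.
This gives (c).
\end{proof}

\subsection{Comparison with ML-VAMP}

Work on the event of Lemma~\ref{lem:sample}; the rest of the argument is deterministic. We
show by induction over the updates that the actual precisions converge to their SE values,
and that each actual error vector is $\simeq$ to its sampled version. This holds at
initialization.

Consider a forward update, and regard the precisions as constant columns. The signals agree,
so the induction hypothesis gives $\thbf\simeq\tilde\thbf$, where added entries are chosen
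equal. By Lemmas~\ref{lem:reg}--\ref{lem:sample} and (E2),
\[
 g^+_\ell(\thbf)\simeq g^+_\ell(\tilde\thbf),\qquad
 \bkt{v^+_\ell(\thbf)}\to1/\ebar^+_{k\ell}.
\]
So $\eta^+_{k\ell}$, $\gamma^+_{k\ell}$ and $\alpha^+_{k\ell}$ converge to their SE values.
By (i), $\gamma^+_{k\ell}>0$ for large $N$, so the algorithm can continue. The outgoing error
is a linear combination, with convergent coefficients, of vectors of norm $O(\sqrt N)$. Hence
$\qbf^+_{k\ell}\simeq\tilde\qbf^+_{k\ell}$. Since $\Vbf_\ell$ preserves norms,
Lemma~\ref{lem:sample}(c) gives
\[
 \pbf^+_{k\ell}=\Vbf_\ell\qbf^+_{k\ell}\simeq\Vbf_\ell\tilde\qbf^+_{k\ell}
 \simeq\tilde\pbf^+_{k\ell}.
\]
A reverse update is the same argument with $g^-_{\ell+1}$, $v^-_{\ell+1}$ and
$\Vbf_\ell\tran$. This completes the induction.

Solving the updates for the estimates gives
\[
 \hat\qbf^+_{k\ell}=\qbf^0_\ell+
 \frac{\gamma^+_{k\ell}\qbf^+_{k\ell}+\gamma^-_{k\ell}\qbf^-_{k\ell}}{\eta^+_{k\ell}},\qquad
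 \hat\qbf^-_{k\ell}=\qbf^0_\ell+
 \frac{\gamma^+_{k\ell}\qbf^+_{k\ell}+\gamma^-_{k+1,\ell}\qbf^-_{k+1,\ell}}{\eta^-_{k\ell}},
\]
and the same identities with $\pbf$ in place of $\qbf$. By Lemma~\ref{lem:sample}(b) and
(E1), the signals and estimates converge empirically as claimed. Their limits are these same
combinations of the scalar variables. Lemma~\ref{lem:scalar} and the definition of
$\tau_\ell$ give each moment in \eqref{eq:mom} for one of the two forms. The other form has
the same moment because $\Vbf_\ell$ preserves norms.

It remains to justify the last two sentences of the theorem. Hypothesis (iii) was used only
in Lemma~\ref{lem:reg}, and not at hidden stages with Lipschitz $\phi_\ell$. As for (iv), let
$m=2$ if $\phi_\ell$ is Lipschitz and $m=4$ otherwise, so that
\[
 \phi_\ell(p,\xi)^2\le F(p,\xi):=C(1+p^4+|\xi|^m).
\]
Under the stated conditions this gives $\tau_\ell<\infty$. In the induction of
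Lemma~\ref{lem:sample}(b), the rows of $(\pbf^0_{\ell-1},\xibf_\ell)$ converge weakly. By
\eqref{eq:sig} and (E3), the average of $F$ over them converges to its limiting expectation.
Fatou's lemma for weak convergence, applied to $\phi_\ell^2$ and to $F-\phi_\ell^2$, then
yields $\|\zbf^0_\ell\|^2/N_\ell\to\tau_\ell$ at the point where it is needed. \qed

\begin{thebibliography}{99}

\bibitem{bora} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis, ``Compressed sensing using
generative models,'' in \emph{Proc. ICML}, 2017.

\bibitem{dmm} D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for
compressed sensing,'' \emph{Proc. Nat. Acad. Sci.}, vol.~106, 2009.

\bibitem{FR} A.~K. Fletcher and S.~Rangan, ``Inference in deep networks in high
dimensions,'' arXiv:1706.06549, 2017.

\bibitem{vamp} S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message
passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

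\bibitem{bolt} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations
for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, 2014.

\bibitem{BM} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs,
with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{takeuchi} K.~Takeuchi, ``Rigorous dynamics of expectation-propagation-based signal
recovery from unitarily invariant measurements,'' arXiv:1701.05284, 2017.

\bibitem{pandit} P.~Pandit, M.~Sahraee-Ardakan, S.~Rangan, P.~Schniter, and A.~K. Fletcher,
``Inference with deep generative priors in high dimensions,'' arXiv:1911.03409, 2019.

\bibitem{cheng} Y.~Cheng, L.~Liu, S.~Liang, J.~H. Manton, and L.~Ping, ``Orthogonal AMP for
problems with multiple measurement vectors and/or multiple transforms,'' arXiv:2304.08038,
2023.

\bibitem{BMN} R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate
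message passing with non-separable functions,'' \emph{Inf. Inference}, vol.~9, 2020.

\bibitem{WZF} T.~Wang, X.~Zhong, and Z.~Fan, ``Universality of approximate message passing
algorithms and tensor networks,'' \emph{Ann. Appl. Probab.}, vol.~34, 2024.

\bibitem{gorini} N.~Gorini, C.~Jones, D.~Kunisky, and L.~Pesenti, ``Universality of
first-order methods on random and deterministic matrices,'' arXiv:2604.11729, 2026.

\bibitem{cakmak} B.~\c{C}akmak, H.~Yan, A.~Fengler, G.~Caire, and L.~Liu, ``An orthogonal
approximate message passing framework for multiuser communications,'' arXiv:2606.26777, 2026.

\bibitem{CO} B.~\c{C}akmak and M.~Opper, ``Inverse of a sum of random matrices: A dynamical
mean-field approach,'' arXiv:2609.21140, 2026.

\bibitem{lu} Y.~M. Lu, ``Householder Dice: A matrix-free algorithm for simulating dynamics on
Gaussian and random orthogonal ensembles,'' arXiv:2101.07464, 2021.

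\bibitem{stewart} G.~W. Stewart, ``The efficient generation of random orthogonal matrices
with an application to condition estimators,'' \emph{SIAM J. Numer. Anal.}, vol.~17, 1980.

\bibitem{reeves} G.~Reeves, ``Dimension-free bounds for generalized first-order methods via
Gaussian coupling,'' arXiv:2508.10782, 2025.

\bibitem{MW} A.~Montanari and Y.~Wu, ``Statistically optimal first order algorithms: A proof
via orthogonalization,'' arXiv:2201.05101, 2022.

\bibitem{oamp} J.~Ma and L.~Ping, ``Orthogonal AMP,'' arXiv:1602.06509, 2016.

\bibitem{LAP} S.~X. Liu, T.~Adhikari, and P.~Pandit, ``Precise asymptotics of non-convex
M-estimators,'' arXiv:2611.30798, 2026.

\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}
\end{document}
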